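# Panning for Watermarks: Subexponentially Secure Pseudorandom Codes from Ring-LWE or Dense-Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a generative model is *undetectable* if marked outputs cannot be told from ordinary ones without the key. Undetectable watermarks that survive a constant fraction of corruptions are built from *pseudorandom codes*. The known codes based on established assumptions can be distinguished from random in quasipolynomial time. Christ, Golowich, Gunn, Moitra and Wichs asked whether subexponential security can be based on LPN, LWE or their variants, and named Ring-LWE and Dense-Sparse LPN among the candidates.

We give a construction from each of these two assumptions. Both codes are binary, and both resist a constant fraction of substitutions chosen by an attacker who sees many codewords. The Dense-Sparse LPN code tolerates any fraction below $1/2$, which is optimal. It yields a watermark for every language model whose responses have a constant amount of randomness per token. The Ring-LWE code tolerates a small constant fraction, and its detector uses a public, key-independent advice string of polynomial length.

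Both constructions use an exactly uniform encoding that turns bit flips into many erasures and very few errors. For Ring-LWE we also give an erasure decoder for cyclotomic ideals, whose analysis needs no number-theoretic conjecture.

## 1 Introduction

Providers of generative models would like to recognize their models' outputs after those outputs have been copied and altered. A watermark does this by correlating the model's random choices with a secret key. Zhang, Edelman, Francati, Venturi, Ateniese and Barak [ZEF+24] showed that no watermark withstands an attacker who can test quality and walk rapidly through the high-quality outputs. Their theorem leaves room for what they call *weak* watermarks, which resist a specified set of changes. How good can these be?

Two distinctions matter here.

- **Detectable versus undetectable.** An *undetectable* watermark [CGZ24] cannot be noticed without the key, even after many queries. It therefore preserves every efficiently computable measure of quality. Christ and Gunn [CG24] combined undetectability with robustness by introducing *pseudorandom codes* (PRCs), whose codewords look uniform but can be recognized with the key after corruption.
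- **Quasipolynomial versus subexponential security.** The first PRCs of length $N$ hide a structure on $O(\log N)$ coordinates, small enough to survive noise. Exhaustive search finds it in time $N^{O(\log N)}$ from polynomially many codewords. Ordinary encryption is expected to resist time $2^{N^{\Omega(1)}}$.

Christ et al. [CGGMW25] identify subexponential security as arguably the main question about PRCs, and attain it under a conjecture about permuted codes. They leave open whether it follows from "LPN or LWE or variants thereof (sparse LPN, dense–sparse LPN, ring LWE)". Generic cryptography cannot settle this: PRCs have no black-box construction from random oracles, public-key encryption or obfuscation [GGW25, DMR25]. This paper answers the question positively.

**The assumptions in brief.** Either of the following suffices (see Section 4.1).

- **Ring-LWE** [LPR10] over power-of-two cyclotomic rings of degree $n$, with a modulus that is a product of about $n^\theta$ small split primes, for any fixed $\theta\in(1/2,1)$. Module-LWE of any constant rank works equally well.
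- **Dense-Sparse LPN** [DJ24], in the parameter regime introduced there to construct lossy trapdoor functions.

### 1.1 Theoretical Result

**Theorem 1 (Main result, informal).** *If either problem is hard for subexponential-size circuits, then there is a binary PRC that is pseudorandom, and robust to a constant fraction $p$ of adaptively chosen substitutions, against subexponential-size attackers.*

1. *From Ring-LWE, $p$ is a small positive constant, and the decoder takes polynomial-length advice that does not depend on the key.*
2. *From Dense-Sparse LPN, all algorithms are uniform, and suitable parameters give any $p<1/2$.*

The formal statements are Theorems 2 and 3, which also track the number of codewords the attacker sees. Theorem 4 gives the resulting language-model watermark. We know of no earlier PRC for a constant error rate from a lattice assumption alone, even with polynomial security.

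### 1.2 A Thought Experiment

Imagine a channel that erases almost every symbol but never changes one. A decoder could trust all that it received. It could then solve equations in polynomially many unknowns, and would have no need for a structure of logarithmic size.

A channel that flips bits can be made to behave almost like this. Send a bit as a random string of odd length $\ell=\Theta(\log n)$ having that bit as its majority. A uniform bit becomes an exactly uniform string, so pseudorandomness is preserved. The receiver keeps a block only if all its bits are equal. This discards all but an inverse-polynomial fraction of the blocks. But a retained block is wrong only if more than half its bits were flipped, which is also polynomially unlikely.

It remains to find ciphertexts that the key holder can recognize from a small random fraction of their symbols. We show that both assumptions provide them.

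## 2 Related Work

**Watermarks for generative models.** Early language-model watermarks bias token selection [KGW+23]. The PRCs of [CG24, GM24, GG25] give undetectable and robust watermarks, and have been applied to images [GZS25]. Alrabiah et al. [AACDG25] prove robustness against attackers with encoding and decoding oracles. All these codes have quasipolynomial distinguishers [CGGMW25, Section 1.2].

Subexponential security has been obtained from the permuted codes conjecture [CGGMW25], which follows from a general permuted puzzles conjecture, and from new distorted McEliece assumptions [DFV26]. The code of [CGGMW25] also resists insertions, deletions and attackers who know the key, which we do not claim for ours. Chen, Mao and Yi [CMY26] build PRCs from another new assumption, Dense-Planted LPN, whose public matrix is a product of two matrices as in [DJ24].

**Limitations of generative model watermarks.** The attack of [ZEF+24] may rewrite the whole output, so it is consistent with our results. Francati et al. [FGPVA25] show that a sound binary watermark cannot tolerate a substitution rate above $1/2$. The separations of [GGW25, DMR25] do not apply because we use the algebraic form of the ciphertexts.

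**Related techniques.** Majority encoding, the secret pad and permutation, and the embedding of codewords in text come from [CG24]. Keeping only unanimous blocks resembles Maurer's advantage distillation [Mau93]. Our Dense-Sparse LPN decoder adapts the attack of Dao and Jain on sparse LPN [DJ24]. Hidden overdetermined subsystems already serve as trapdoors in [ABW10].

Our Ring-LWE decoder is an erasure decoder for a number field code [Gur03]. It follows the strategy of Cramer, Ducas and Wesolowski [CDW17] and Pellet-Mary, Hanrot and Stehlé [PHS19], who find mildly short elements of ideals using multiplicative relations among small primes. Preprocessing, and shifting exponents to make them nonnegative, appear in [PHS19]. Those analyses use unproved hypotheses. For the random ideals arising here, we give an unconditional one. Our rounding step is in the style of Beck and Fiala [BF81].

## 3 Secret-Key Watermarking and Pseudorandom Codes

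The security parameter is $n$, and all statements concern sufficiently large $n$. A *$(t,Q)$-attacker* is a randomized circuit of size at most $t$ making at most $Q$ oracle queries.

### 3.1 Pseudorandom Codes

**Definition 1 (Pseudorandom code [CG24, AACDG25]).** A zero-bit PRC of length $N=\mathrm{poly}(n)$ consists of three polynomial-time randomized algorithms. $\mathsf{Gen}$ samples a key, $\mathsf{Enc}$ uses it to sample a word in $\{0,1\}^N$, and $\mathsf{Dec}$ uses it to accept or reject a word. We measure three quantities.

- **False positive rate:** the maximum, over fixed $y$, of the probability that $\mathsf{Dec}$ accepts $y$ under a random key.
- **Distinguishing advantage:** an attacker's advantage in telling an $\mathsf{Enc}$ oracle from one returning independent uniform strings.
- **$p$-removal probability:** the probability that an attacker with an $\mathsf{Enc}$ oracle outputs a rejected word within Hamming distance $pN$ of some codeword it received.

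Putting the decoder's coins in the key makes it deterministic without changing these quantities.

### 3.2 Secret-Key Watermarking Schemes

We use the syntax of [ZEF+24]. Given a model $\mathsf M$, the algorithm $\mathsf{Watermark}$ produces a key and a marked model, and $\mathsf{Detect}$ uses the key to classify outputs. The false positive rate is again taken over the key, for a fixed output.

**Definition 2 (Undetectability [CGZ24]).** A scheme is *$\epsilon$-undetectable* against a class of attackers if none of them, choosing prompts adaptively, distinguishes the marked model from $\mathsf M$ with advantage greater than $\epsilon$.

## 4 Possibility Result

### 4.1 Assumptions and Discussion

A distinguishing problem is *$(t,\epsilon)$-hard* if every circuit of size $t$ has advantage at most $\epsilon$.

**Definition 3 (Ring-LWE and Module-LWE).** Fix constants $k\ge1$, $a>1$ and $\theta\in(1/2,1)$. Let $n$ be a power of two and $R=\mathbb Z[X]/(X^n+1)$. Let $q$ be a product of $\lceil n^\theta\rceil$ distinct primes, each congruent to $1$ modulo $2n$ and at most $n^a$. Let $\chi$ be an efficiently sampleable distribution on $R$ with coefficients bounded in absolute value by $E=2^{\lfloor\sqrt n\rfloor}$.

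For a uniform secret $\mathbf s\in(R/qR)^k$, the problem is to distinguish an oracle returning
$$(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+e),\qquad \mathbf a\leftarrow(R/qR)^k,\quad e\leftarrow\chi,$$
from one returning uniform elements of $(R/qR)^{k+1}$. Ring-LWE is the case $k=1$.

Enough primes exist once $a$ exceeds an absolute constant, by the quantitative form of Linnik's theorem [IK04, Chapter 18].

**Definition 4 (Dense-Sparse LPN [DJ24]).** Fix constants $k\ge3$, $1<c<k/2$ and $0<\beta<1$. Let $m=\lceil n^c\rceil$ and $\eta=\Theta(n^{-\beta})$. Draw $S\in\mathbb F_2^{n\times m}$ from an efficient sampler whose columns have at most $k$ ones. Draw $G\in\mathbb F_2^{\lfloor n/2\rfloor\times n}$ uniformly and put $A=GS$. The problem is to distinguish $(A,sA+e)$ from $(A,u)$, where $s$ and $u$ are uniform and $e\leftarrow\mathrm{Ber}(\eta)^m$.

#### 4.1.1 Discussion

With the usual Gaussian noise, lattice reduction solves the problem of Definition 3 in time roughly $2^{n^{1-\theta}}$, and we know of no substantially better attack. Products of many split primes are customary moduli in homomorphic encryption. For $k=1$, the algorithms of [CDW17, PHS19] undercut the worst-case evidence at this modulus size, though they are not known to break Ring-LWE. For $k\ge2$, the associated worst-case problems concern module lattices [LS15], to which those algorithms do not apply.

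Dao and Jain conjecture that, for a suitable sampler, subexponential-time attackers have negligible advantage in Definition 4. Our theorem holds for any sampler.

### 4.2 Proof Overview of the Possibility Result

We first extend the majority blocks of Section 1.2 to alphabets of polynomial size, calling the resulting encodings *cells*. Both codes then take the following form.

> **Algorithm 1: the outer layer**
>
> *Key.* An inner key, a uniform permutation $\pi$ of the $N$ positions, and a uniform $\mathsf{pad}\in\{0,1\}^N$.
>
> *Encode.* Sample an inner word $w$. Write each symbol into its cell, concatenate the cells into $Z$, and output $\pi(Z)\oplus\mathsf{pad}$.
>
> *Decode $y$.* Read the cells of $\pi^{-1}(y\oplus\mathsf{pad})$, obtaining a word $w'$ with erasures. Run the inner decoder on $w'$.

**Ring-LWE.** The inner word consists of samples written modulo the prime ideals dividing $q$. Multiplication by the secret acts separately at each prime ideal. Each surviving symbol therefore gives the key holder one residue of $e$, and together they give $e$ modulo the product $I$ of the surviving primes. To recover $e$, it suffices to find a very small nonzero $z\in I^{-1}$.

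There are exponentially many possible $I$, and LLL is too weak to find $z$. However, a pigeonhole argument expresses every prime, up to a well-balanced principal ideal, through a base of $\tilde O(n)$ primes. We combine these relations so that the exponents on the base land near one fixed vector, whichever primes survived. A single precomputed element cancels that vector. Rounding costs $\tilde O(n^{3/2})$ in logarithmic norm, and the surviving primes supply more than this because $\theta>1/2$.

**Theorem 2.** *Suppose the problem of Definition 3 is $(t,\epsilon)$-hard. There are a constant $p>0$, depending only on $k,a,\theta$, and a PRC with false positive rate at most $2^{-n}$, such that every $(t/\mathrm{poly}(n),Q)$-attacker has*

1. *distinguishing advantage at most $\epsilon$, and*
2. *$p$-removal probability at most $\epsilon+2^{-\Omega(n)}$.*

*$\mathsf{Gen}$ and $\mathsf{Enc}$ are uniform given $q$. $\mathsf{Dec}$ takes advice of polynomial length that depends only on $n$, $q$ and the constants.*

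**Dense-Sparse LPN.** The inner word is a noisy codeword $sA+e$. Knowing $S$, the decoder sorts the columns into large classes of small rank. After the erasures, it can still form many batches containing twice as many equations as their rank. Errors are rare enough that some batch is consistent, whereas a random word almost never has a consistent batch.

**Theorem 3.** *Suppose the problem of Definition 4 is $(t,\epsilon)$-hard and $\rho:=c-\beta-k(1-\beta)>0$. Let $p<1/2$ be a constant with*
$$4p(1-p)<4^{-\beta/\rho}.$$
*There is a uniform PRC with false positive rate $2^{-n^{\Omega(1)}}$ such that every $(t/\mathrm{poly}(n),Q)$-attacker has*

1. *distinguishing advantage at most $Q\epsilon$, and*
2. *$p$-removal probability at most $2Q\epsilon+2^{-n^{\Omega(1)}}$.*

**Corollary 1.** *The example parameters $k=6$, $c=2$, $\beta=10/11$ of [DJ24] give $p=0.025$. Every $p<1/2$ is obtained with $\beta=10/11$, $c=k/3$ and a sufficiently large constant $k$.*

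Indeed, in this family $\rho=(8k-30)/33$, which tends to infinity. For $k=6$, the condition reads $0.0975<4^{-5/3}\approx0.0992$.

**On the number of codewords.** With subexponential $t$ and negligible $\epsilon$, Theorem 3 covers subexponential-size attackers who see polynomially many codewords. This already excludes the quasipolynomial attacks described in Section 1. Suppose further that $\epsilon$ is subexponentially small outside a sampler failure of probability $\nu$. Applying the proof to the conditioned sampler then allows subexponentially many codewords, at an additive cost of $\nu$.

The proofs are in Appendix C.

## 5 Watermarking Language Models

Consider a model with a vocabulary $\mathcal V$ of polynomial size, efficiently computable next-token probabilities, and responses of $N$ tokens. Given a prompt $x$ and response $y$, let $P_i$ be the next-token distribution after $x,y_1,\dots,y_{i-1}$. Define the *freedom* of the response by
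$$\phi(x,y)=\frac1N\sum_{i=1}^N\bigl(1-P_i(y_i)\bigr).$$

The watermark key consists of a PRC key and independent uniform functions $h_1,\dots,h_N:\mathcal V\to\{0,1\}$. For each response, sample a fresh codeword $z$. At step $i$, put $\psi_b=P_i(h_i^{-1}(b))$. Choose the class $z_i$ with probability $\psi_{z_i}+\min(\psi_0,\psi_1)$, and the other class otherwise. Then sample a token from $P_i$ conditioned on the chosen class.

The detector runs $\mathsf{Dec}$ on $h(y)=(h_1(y_1),\dots,h_N(y_N))$. It needs neither the prompt nor the model.

**Theorem 4.** *Fix $\alpha\in(0,1)$. Suppose $(t,Q)$-attackers on the PRC have distinguishing advantage at most $\epsilon_1$ and $(1/2-\alpha/25)$-removal probability at most $\epsilon_2$. Then the watermark's false positive rate is at most that of the PRC, and it is $\epsilon_1$-undetectable against $(t/\mathrm{poly}(n),Q)$-attackers.*

*The probability that such an attacker evades detection by substituting at most $\alpha N/5$ tokens in a received response of freedom at least $\alpha$ is at most*
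$$\epsilon_1+\epsilon_2+Qe^{-\alpha^2N/5000}.$$

By Corollary 1, Dense-Sparse LPN supplies such a code for every constant $\alpha$.

## 6 Concluding Remarks

Robustness to a constant fraction of substitutions is compatible with subexponential undetectability under assumptions already used elsewhere in cryptography. We have not obtained this from plain LWE or plain LPN, and we do not know how to compute the advice of Theorem 2 efficiently. Insertions, deletions and attackers who query the detector are also outside our theorems.

## Broader Impact

These are asymptotic results with large polynomial overheads. They give no protection against complete rewriting, so the absence of a watermark should not be treated as evidence of human authorship.

# Appendices

## A Questions and Answers

**Why can the attacker not corrupt the few cells that survive?** The pad and permutation hide them. The conditions we need for successful decoding can be tested without the inner key, so an attacker who often violates them breaks pseudorandomness (Lemma 3).

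**Must the advice be secret or trusted?** No. Encoding does not use it, and a circuit attacking the code may already contain it. The false positive bound holds for any key-independent advice, because the decoder verifies the error it recovers.

## B Mathematical Background

### B.1 Notation and Probability

We write $\log$ for the base-two logarithm, $[M]=\{1,\dots,M\}$, and $\mathbf 1_T$ for the indicator vector of $T$. The notation $\tilde O$ hides powers of $\log n$. Algorithms may sample uniform and Bernoulli variables exactly, since fair coins simulate these with exponentially small error.

Hoeffding's inequality states that a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum l_i^2)$. The same bound holds for the lower tail. For a binomial variable $X$ of mean $\mu$, we use the Chernoff bounds $\Pr[X<\mu/2]\le e^{-\mu/8}$ and $\Pr[X>2\mu]\le e^{-\mu/3}$.

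**Lemma 1 (Rounding).** *Let $C\in\mathbb Q^{D\times M}$ have entries bounded by $H$ in absolute value, and let $\lambda\in\mathbb Q^M$. A randomized polynomial-time algorithm finds $x$ with $x_j\in\{\lfloor\lambda_j\rfloor,\lceil\lambda_j\rceil\}$ such that, for every $s>0$,*
$$\Pr\bigl[\|C(x-\lambda)\|_\infty>sH\sqrt D\bigr]\le2De^{-2s^2}.$$

*Proof.* By linear programming, find a vertex of the nonempty polytope
$$\{\lambda':C\lambda'=C\lambda,\ \lfloor\lambda\rfloor\le\lambda'\le\lceil\lambda\rceil\}.$$
It has at most $D$ nonintegral coordinates, since otherwise a nonzero kernel vector of $C$ supported on them would allow movement in both directions. Round these coordinates independently and without bias. Apply Hoeffding's inequality to each row. ∎

### B.2 Cyclotomic Fields

Let $n$ be a power of two. The field $K=\mathbb Q[X]/(X^n+1)$ has ring of integers $R$, absolute discriminant $n^n$, and $n$ complex embeddings $\sigma$. Write $\mathrm N$ for the ideal norm and $\|f\|$ for the largest absolute value of a coefficient of $f\in K$. We use four standard facts.

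**(F1)** $\|f\|\le\max_\sigma|\sigma f|\le n\|f\|$, by Fourier inversion. For $f\ne0$, we have $\mathrm N((f))=\prod_\sigma|\sigma f|$.

**(F2)** A rational prime congruent to $1$ modulo $2n$ splits into $n$ distinct prime ideals, each with that prime as its norm. They correspond to the roots of $X^n+1$ modulo the prime.

**(F3)** (Minkowski [Neu99, Theorem I.5.3].) Let $\mathfrak a$ be a nonzero fractional ideal. If positive numbers $r_\sigma=r_{\bar\sigma}$ satisfy $\prod_\sigma r_\sigma\ge n^{n/2}\mathrm N(\mathfrak a)$, then some nonzero $g\in\mathfrak a$ has $|\sigma g|\le r_\sigma$ for all $\sigma$.

**(F4)** At most $2^nY^2$ nonzero integral ideals have norm at most $Y$. Indeed, their number is at most $Y^2\zeta_K(2)\le Y^2\zeta(2)^n$.

## C Proofs of the Theorems

### C.1 From Bit Flips to Erasures

A *cell* for an alphabet $\Sigma$ consists of an efficient randomized map $\mathsf{Write}$ from $\Sigma$ to bit strings of a fixed length, and an efficient map $\mathsf{Read}$ from those strings to $\Sigma\cup\{\bot\}$. We require two properties:

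- $\mathsf{Write}$ sends a uniform symbol to a uniform string.
- On a uniform string, $\mathsf{Read}$ returns each symbol with the same probability $\delta/|\Sigma|$.

We call $\delta$ the *survival rate*. The *error at noise $p$* is the maximum over $p'\le p$ of
$$\Pr\bigl[\mathsf{Read}(\mathsf{Write}(u)\oplus f)\notin\{u,\bot\}\bigr],$$
where $u$ is uniform and $f$ has independent $\mathrm{Ber}(p')$ bits.

**Lemma 2 (Cells).**

*(a) For odd $\ell$, there is a cell for $\{0,1\}$ of length $\ell$ with $\delta=2^{1-\ell}$. Its error at noise $p<1/2$ is at most $\delta(4p(1-p))^{\ell/2}$.*

*(b) For constants $a'\ge1$ and $\gamma\in(0,1)$, there is $p_0>0$ with the following property. Every alphabet of size $2\le W\le n^{a'}$ has a cell of polynomial length with $\delta\ge n^{-\gamma}$ and error at most $n^{-3}$ at noise $p_0$.*

*Proof.* (a) Write $u$ as a uniform string with majority $u$. Read a constant string as its common bit, and any other string as $\bot$. The received string is uniform and independent of $f$. An error occurs exactly when it is constant and $|f|>\ell/2$. The latter event has probability at most $2^\ell(p'(1-p'))^{\ell/2}$.

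(b) Let $\ell=\lceil\log(Wn^{\gamma/2})\rceil$, so that $\frac\gamma2\log n\le\ell\le(a'+1)\log n$. Choose $\kappa\in(0,1/4)$ with $(a'+1)h_2(2\kappa)\le\gamma/4$, where $h_2$ is binary entropy. The cell is an array of $W$ rows with $\ell$ bits each.

To write $u$, sample a uniform array, select uniformly among the rows with the fewest zeros, and swap the selected row with row $u$. By symmetry, the selected index is uniform, and the result has the law of the array conditioned on that index being $u$. Averaging over $u$ gives a uniform array.

Read an array as $u$ if row $u$ has no zeros and every other row has more than $2\kappa\ell$ zeros. If there is no such $u$, return $\bot$. A uniform row has at most $2\kappa\ell$ zeros with probability
$$\xi\le2^{-\ell+h_2(2\kappa)\ell}\le2^{-\ell}n^{\gamma/4}.$$
Hence
$$\delta=W2^{-\ell}(1-\xi)^{W-1}\ge\tfrac12n^{-\gamma/2}(1-n^{-\gamma/4})\ge n^{-\gamma}.$$

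Suppose each row suffers at most $\kappa\ell$ flips and the result is read as $u$. Before the flips, row $u$ had at most $\kappa\ell$ zeros and every other row had more. So $u$ was the symbol written. The error is therefore at most $W2^\ell p_0^{\kappa\ell}\le(4p_0^\kappa)^\ell$. This is at most $n^{-3}$ if $4p_0^\kappa\le2^{-6/\gamma}$. ∎

Now consider Algorithm 1. For an inner word $w$ and its received version $w'$, define the surviving and the wrong positions by
$$T=\{j:w'_j\ne\bot\},\qquad F=\{j\in T:w'_j\ne w_j\}.$$

We allow the inner encoder to produce an auxiliary value $\mathsf{aux}$, used only in the analysis. In the *independent experiment at noise $p'$*, the word $w$ is uniform, $\mathsf{aux}$ is independent of it, and the bits of $Z$ are flipped independently with probability $p'$. Write $\Pr_{p'}$ for probability in this experiment. The cells there are independent, and each survives with probability exactly its survival rate.

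**Lemma 3 (Outer layer).** *Suppose $(t,Q)$-attackers have advantage at most $\epsilon'$ in distinguishing the inner encoder's pairs $(w,\mathsf{aux})$ from independent pairs in which $w$ is uniform and independent of $\mathsf{aux}$. Let $\mathsf{Bad}(T,F,\mathsf{aux})$ be an event decided by a fixed randomized circuit of polynomial size. For every $(t/\mathrm{poly}(n),Q)$-attacker on Algorithm 1:*

*(a) The distinguishing advantage is at most $\epsilon'$.*

*(b) The probability that its output is within distance $pN$ of a received codeword, and that $\mathsf{Bad}$ holds for the first such codeword, is at most*
$$\epsilon'+(N+1)\max_{p'\le p}\Pr\nolimits_{p'}[\mathsf{Bad}].$$

*Moreover:*

*(c) When a fixed string is decoded, conditioned on $T$ and the inner key, the surviving symbols are independent and uniform.*

*Proof.* The experiments in (a) and (b) can be run from an oracle for the pairs, by sampling $\pi$ and $\mathsf{pad}$ locally. At a cost of $\epsilon'$, we may therefore assume that the inner words are independent, uniform, and independent of the auxiliary values. The strings $Z_i$ are then independent and uniform. So the codewords $X_i=\pi(Z_i)\oplus\mathsf{pad}$ are independent, uniform, and independent of $(\pi,\mathsf{pad})$. This proves (a).

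For (b), condition on all the $X_i$ and the attacker's coins. This fixes the output $y$, the index $i$ if it exists, and $f=y\oplus X_i$. The pair $(\pi,\mathsf{pad})$ is still uniform. Consequently $Z_i=\pi^{-1}(X_i\oplus\mathsf{pad})$ is uniform, and $\pi^{-1}(f)$ is an independent uniform vector of weight $|f|$. The conditional law of $w_i$ given $Z_i$ is unchanged, and $\mathsf{aux}_i$ remains independent.

This is the independent experiment at noise $p'=|f|/N$, conditioned on exactly $|f|$ flips. That number is a mode of $\mathrm{Bin}(N,p')$, so it has probability at least $1/(N+1)$. This proves (b).

For (c), the pad makes $\pi^{-1}(y\oplus\mathsf{pad})$ uniform and independent of the inner key. Apply the second property of cells. ∎

### C.2 Proof of Theorem 2

By (F2), $qR=\mathfrak p_1\cdots\mathfrak p_M$ with distinct prime ideals, where $M=n\lceil n^\theta\rceil\le n^2$. Put $q_j=\mathrm N(\mathfrak p_j)$ and $P=n^a$, so that $3\le q_j\le P$. For $T\subseteq[M]$, put $I_T=\prod_{j\in T}\mathfrak p_j$. Set
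$$\gamma=\frac{\theta-1/2}{2},\qquad d=2n\log n,\qquad H=\Bigl\lceil2+\frac{(d+1)\ln P}{n}\Bigr\rceil,\qquad\tau=\frac1{4nE}.$$
Then $H=O(\log^2n)$ and $n^{-\gamma}M\ge n^{3/2+\gamma}$.

**Lemma 4 (A small base).** *There are $B\subseteq[M]$ with $|B|\le d$, elements $u_1,\dots,u_M\in K^\times$, and exponents $C_{bj}\in\{0,\pm1\}$ such that, for every $j$ and $\sigma$,*
$$(u_j)=\mathfrak p_j^{-1}\prod_{b\in B}\mathfrak p_b^{C_{bj}},\qquad\bigl|\ln|\sigma u_j|\bigr|\le H-1.\tag{1}$$

*Proof.* Call $J\subseteq[M]$ *dependent* if there are a nonzero $f\in\{0,\pm1\}^J$ and a generator $u$ of $\prod_{j\in J}\mathfrak p_j^{f_j}$ with $|\ln|\sigma u||\le H-1$ for all $\sigma$. We claim that every $J$ of size $d+1$ is dependent.

For $U\subseteq J$, put $r_U=\sqrt n\,\mathrm N(I_U)^{1/n}$. By (F3), choose a nonzero $g_U\in I_U$ with $|\sigma g_U|\le r_U$ for all $\sigma$. The ideal $\mathfrak c_U=(g_U)I_U^{-1}$ is integral. The numbers $y_{U,\sigma}=\ln(r_U/|\sigma g_U|)$ are nonnegative, and by (F1),
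$$\sum_\sigma y_{U,\sigma}+\ln\mathrm N(\mathfrak c_U)=\tfrac n2\ln n.$$

Label $U$ by the pair $\bigl(\mathfrak c_U,(\lfloor y_{U,\sigma}\rfloor)_\sigma\bigr)$. By (F4), the first entry has at most $2^nn^n$ possible values. The second is a vector of $n$ nonnegative integers with sum at most $\frac n2\ln n$, so it has at most $2^{n+(n/2)\ln n}$ possible values. For large $n$, there are thus at most $2^d$ labels.

Two distinct subsets $U,U'$ therefore share a label. The element $u=g_U/g_{U'}$ generates $I_UI_{U'}^{-1}$, and
$$\bigl|\ln|\sigma u|\bigr|\le|\ln r_U-\ln r_{U'}|+1\le\frac{(d+1)\ln P}{n}+1\le H-1.$$
This proves the claim.

Let $B$ be a maximal set that is not dependent. Supersets of dependent sets are dependent, so $|B|\le d$. For $j\notin B$, the set $B\cup\{j\}$ has a relation, and this relation must involve $j$. Inverting it if necessary gives $u_j$. For $j\in B$, take $u_j=1$, with $C_{jj}=1$ and the other exponents zero. ∎

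**Lemma 5 (Small elements of random inverse ideals).** *Let $\delta_1,\dots,\delta_M\in[n^{-\gamma},1]$ be rationals of polynomial bit length. There is a randomized polynomial-time algorithm $\mathsf{Find}$, with polynomial-length advice, that on every input $T\subseteq[M]$ either fails or returns*
$$z\in I_T^{-1}\setminus\{0\}\quad\text{with}\quad\max_\sigma|\sigma z|\le\tau.$$
*If $T$ contains each $j$ independently with probability $\delta_j$, then $\mathsf{Find}$ fails with probability $o(1)$.*

*Proof.* **Step 1: a fixed target.** Extend the exponents of Lemma 4 to a matrix $C$ with $D=|B|+n$ rows by adding a row for each embedding. Its entries $C_{\sigma j}=C_{\bar\sigma j}$ are multiples of $n^{-4}$ within $n^{-4}$ of $\ln|\sigma u_j|$. All entries of $C$ have absolute value at most $H$. Taking norms in (1) gives
$$\Bigl|\sum_{b\in B}C_{bj}\ln q_b-\sum_\sigma C_{\sigma j}-\ln q_j\Bigr|\le n^{-3}.\tag{2}$$

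Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the row space of $C$. It is rational with polynomial bit length, and
$$C\Pi=C,\qquad\sum_i\Pi_{ji}^2=\Pi_{jj}\le1,\qquad\sum_j\Pi_{jj}\le D.$$
Choose rationals $\omega_j$ of polynomial bit length with $\sqrt{\Pi_{jj}}\log n\le\omega_j\le2\sqrt{\Pi_{jj}}\log n$. By Cauchy–Schwarz,
$$\sum_j\omega_j\le2\sqrt{MD}\log n=\tilde O(n^{3/2}).$$

Regarding $\delta$ and $\omega$ as vectors, define
$$v=C(\delta-\omega),\qquad\Gamma=H\lceil\sqrt D\rceil\log n=\tilde O(\sqrt n).$$
Multiply the expression inside (2) by $\delta_j-\omega_j$ and sum over $j$. Since $|\delta_j-\omega_j|\le2\log n$ and $M\le n^2$, the total error is at most $1$. Thus
$$\sum_bv_b\ln q_b-\sum_\sigma v_\sigma\ \ge\ \sum_j(\delta_j-\omega_j)\ln q_j-1\ \ge\ n^{3/2+\gamma}-\tilde O(n^{3/2}).\tag{3}$$

**Step 2: an element that cancels the target.** Put
$$\mathfrak a=\prod_{b\in B}\mathfrak p_b^{\lceil\Gamma-v_b\rceil},\qquad r_\sigma=\tau e^{-v_\sigma-\Gamma-1}.$$
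Then $r_\sigma=r_{\bar\sigma}$. The quantity $\sum_\sigma\ln r_\sigma-\ln\mathrm N(\mathfrak a)$ is at least the left side of (3) minus
$$n\bigl(\Gamma+1+\ln(1/\tau)\bigr)+(\Gamma+1)d\ln P=\tilde O(n^{3/2}).$$
It therefore exceeds $\frac n2\ln n$. By (F3), there is a nonzero $g\in\mathfrak a$ with $|\sigma g|\le r_\sigma$ for all $\sigma$.

The advice consists of $C,\delta,\omega,g$ and the $u_j$. Each of these field elements lies in $q^{-h}R$ and has all embeddings bounded by $2^h$, for some $h=\mathrm{poly}(n)$. By (F1), the advice has polynomial length.

**Step 3: the algorithm.** Given $T$, compute
$$\lambda=\mathbf 1_T-\Pi(\mathbf 1_T-\delta)-\omega.$$
Since $C\Pi=C$, we have $C\lambda=v$ for every $T$. Round $\lambda$ to an integer vector $x$ using Lemma 1. Fail unless
$$-4\log n\le x_j\le\mathbf 1_T(j)\ \text{ for all }j,\qquad\|Cx-v\|_\infty\le\Gamma.\tag{4}$$
Otherwise return
$$z=g\prod_ju_j^{x_j}.$$
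This is a product of polynomially many field elements of polynomial bit length, so it can be computed exactly in polynomial time.

**Step 4: correctness.** Assume (4). By (1), the valuation of $z$ at $\mathfrak p_j$ is at least $-x_j$ when $j\notin B$. For $b\in B$, the valuation at $\mathfrak p_b$ is at least
$$(\Gamma-v_b)+(Cx)_b-x_b\ge-x_b.$$
At all other primes it is nonnegative. Since $x\le\mathbf 1_T$, we have $z\in I_T^{-1}$. Furthermore,
$$\ln|\sigma z|\le\ln r_\sigma+(Cx)_\sigma+4Mn^{-4}\log n\le\ln r_\sigma+v_\sigma+\Gamma+1=\ln\tau.$$

**Step 5: failure probability.** The $j$-th coordinate of $\Pi(\mathbf 1_T-\delta)$ is a sum of independent centered variables whose squared range lengths sum to $\Pi_{jj}$. By Hoeffding's inequality, its absolute value exceeds $\omega_j$ with probability at most $2e^{-2\log^2n}$.

If this happens for no $j$, then $-4\log n\le\lambda_j\le\mathbf 1_T(j)$ for all $j$. Both bounds are integers, so rounding preserves them. By Lemma 1, the remaining condition in (4) fails with probability at most $2De^{-2\log^2n}$. The total failure probability is at most $2(M+D)e^{-2\log^2n}=o(1)$. ∎

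**The code.** The inner key is $\mathbf s$. An inner word consists of $n$ independent samples from Definition 3. By the Chinese remainder theorem, each sample corresponds bijectively to $M$ symbols
$$(\mathbf a_j,b_j)\in(R/\mathfrak p_j)^{k+1},\qquad j\in[M].$$
Use the cells of Lemma 2(b), with $a'=a(k+1)$ and the $\gamma$ above, and let $p=p_0$. Let $\delta_j$ be the survival rate of the $j$-th cell, and take the corresponding advice from Lemma 5.

The inner decoder treats each sample separately. Let $T\subseteq[M]$ be the sample's surviving set.

1. Skip the sample if $|T|<2n^{3/2}$ or $\mathsf{Find}(T)$ fails. Otherwise let $z$ be the output of $\mathsf{Find}$.
2. Compute $y\in R$ with $y\equiv b_j-\langle\mathbf a_j,\mathbf s\rangle\pmod{\mathfrak p_j}$ for all $j\in T$.
3. Put $\hat e=y-\lfloor zy\rceil/z$, where $\lfloor\cdot\rceil$ rounds each coefficient to the nearest integer.
4. Accept if $\hat e\in R$, $\|\hat e\|\le E$ and $\hat e\equiv y\pmod{I_T}$.

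The decoder rejects if no sample leads to acceptance.

**Pseudorandomness.** The hypothesis of Lemma 3 holds with $\epsilon'=\epsilon$ and no auxiliary value. Apply part (a).

**False positives.** By Lemma 3(c), $y$ is uniform modulo $I_T$. Acceptance requires it to be congruent to one of $(2E+1)^n$ elements, and also requires $\mathrm N(I_T)\ge2^{2n^{3/2}}$. The false positive rate is at most
$$n(2E+1)^n2^{-2n^{3/2}}\le2^{-n}.$$

**Robustness.** Suppose a sample is not skipped and has no wrong symbol. Then $y-e\in I_T$, so $z(y-e)\in R$. By (F1), $\|ze\|\le\tau nE=1/4$. Hence $\lfloor zy\rceil=z(y-e)$, so $\hat e=e$ and the decoder accepts.

Let $\mathsf{Bad}$ be the event that every sample is skipped or has a wrong symbol. A circuit containing the advice decides it without $\mathbf s$. In the independent experiment at any noise $p'\le p$, a given sample

- has a wrong symbol with probability at most $Mn^{-3}\le1/n$;
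- has $|T|<2n^{3/2}$ with probability $o(1)$, since $\mathbb E|T|\ge n^{3/2+\gamma}$;
- makes $\mathsf{Find}$ fail with probability $o(1)$, by Lemma 5.

The samples are independent, so $\Pr_{p'}[\mathsf{Bad}]\le2^{-n}$. Lemma 3(b) bounds the removal probability by $\epsilon+(N+1)2^{-n}$. This proves Theorem 2. ∎

### C.3 Proof of Theorem 3

Choose $0<\gamma<\rho$ with $4p(1-p)<4^{-\beta/\gamma}$. Let $\ell$ be the least odd integer that is at least $\gamma\log n$, and use the cell of Lemma 2(a). Its survival rate satisfies $\delta\ge n^{-\gamma}/2$. Its error at noise $p$ is at most $\delta\eta$, because $(4p(1-p))^{\ell/2}=o(n^{-\beta})$. Also,
$$\eta\delta m=\Omega(n^{c-\beta-\gamma})=n^{\Omega(1)}.$$

**The code.** The inner key is $(S,A)$. The inner word is
$$w=sA+e+e',$$
with fresh uniform $s$ and fresh independent $e,e'\leftarrow\mathrm{Ber}(\eta)^m$. Set $\mathsf{aux}=e'$.

Put $b=\lfloor1/(100k\eta)\rfloor$ and $r=kb$. Partition the rows of $S$ into $\lceil n/b\rceil$ groups of size at most $b$. Assign to each column a *type*, which is a $k$-tuple of groups covering its support. The columns of one type span a space of dimension at most $r$ in $S$, and therefore also in $A=GS$.

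The inner decoder divides the surviving positions of each type into disjoint batches of size $2r$, discarding the remainder. It accepts if, for some batch $J$, the vector $w'_J$ lies in the row space of the column submatrix $A_J$. Gaussian elimination decides this.

**Pseudorandomness.** Given $A$, anyone can sample $sA+e$ and $e'$. A hybrid over the $Q$ queries therefore gives the hypothesis of Lemma 3 with $\epsilon'=Q\epsilon$. Apply part (a).

**False positives.** By Lemma 3(c), each $w'_J$ is uniform in $\mathbb F_2^{2r}$. It lies in a given space of dimension at most $r$ with probability at most $2^{-r}$. The false positive rate is at most $m2^{-r}=2^{-n^{\Omega(1)}}$.

**Robustness.** Consider the four events
$$|T|<\tfrac12\delta m,\qquad|F|>2\eta\delta m,\qquad|T\cap\operatorname{supp}e'|>2\eta\delta m,\qquad|T\cap\operatorname{supp}e|>2\eta\delta m.$$
Let $\mathsf{Bad}$ be the union of the first three. In the independent experiment, the three counts are binomial, with means $\delta m$, at most $\eta\delta m$, and $\eta\delta m$. By the Chernoff bounds and Lemma 3(b), the attacker causes $\mathsf{Bad}$ with probability at most $Q\epsilon+2^{-n^{\Omega(1)}}$.

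Swapping $e$ and $e'$ in every query preserves the distribution of the real experiment and leaves the attacker's view unchanged. So the fourth event has the same probability as the third. The probability that any of the four occurs is at most $2Q\epsilon+2^{-n^{\Omega(1)}}$.

Suppose none occurs. Then $w'$ differs from $sA$ at no more than $6\eta\delta m\le12\eta|T|$ surviving positions. The number of discarded positions is at most
$$2r\lceil n/b\rceil^k=O(n^{\beta+k(1-\beta)})=O(n^{c-\rho})=o(\delta m).$$
There are therefore at least $|T|/(4r)\ge25\eta|T|$ batches. Some batch contains no disagreement with $sA$, and the decoder accepts. This proves Theorem 3. ∎

### C.4 Proof of Theorem 4

For fixed $y$, the string $h(y)$ is independent of the PRC key. This gives the false positive bound.

Now replace the codewords by independent uniform strings. At each step, class $b$ is then chosen with probability $\psi_b$. For every choice of the functions $h_i$, the responses thus have exactly the model's distribution. This proves $\epsilon_1$-undetectability. It also shows that, in this experiment, the transcript of prompts and responses is independent of $h$.

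Condition on the transcript, and fix a response $y$ of freedom at least $\alpha$, generated using the string $z$. The likelihood of $y$ factors over positions, so the pairs $(h_i,z_i)$ are conditionally independent, and each $h_i$ is uniform. Given $h_i$, let $\psi$ be the mass under $P_i$ of the class containing $y_i$. By Bayes' rule,
$$\Pr[z_i=h_i(y_i)\mid h_i]=\frac{\psi+\min(\psi,1-\psi)}{2\psi}\ge\frac12+\frac{1-\psi}{2}.$$

Every token other than $y_i$ lies in the opposite class with probability $1/2$. Hence $\mathbb E[1-\psi]=(1-P_i(y_i))/2$, and the expected number of agreements between $z$ and $h(y)$ is at least $(1/2+\alpha/4)N$. By Hoeffding's inequality and a union bound, except with probability $Qe^{-\alpha^2N/5000}$, every received response of freedom at least $\alpha$ satisfies
$$\operatorname{dist}(h(y),z)\le\Bigl(\frac12-\frac\alpha4+\frac\alpha{100}\Bigr)N.\tag{5}$$

A circuit that samples $h$ and runs the model from a codeword oracle can test this event. Returning to real codewords therefore increases its failure probability by at most $\epsilon_1$.

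If (5) holds and $y'$ differs from $y$ in at most $\alpha N/5$ tokens, then $h(y')$ is within distance $(1/2-\alpha/25)N$ of $z$. The same circuit, outputting $h(y')$, is a removal attacker against the PRC. It succeeds with probability at most $\epsilon_2$. Adding the three error terms proves Theorem 4. ∎
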